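# Dynamic Fair Clustering with Worst-Case Recourse: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $k$ centers can approximate a fair clustering objective when clients arrive and depart and few centers may change per update. For socially fair $k$-median and $k$-means with $m$ groups, we give a randomized polynomial-time algorithm with $O(\log^2k)$ worst-case recourse whose ratio is $O(\log m)$ with high probability. For $k\ge m$, every algorithm with amortized recourse at most $k^{1/\log m}$ has ratio $\Omega(\log m)$, even if it knows the future. More generally, suppose that group costs are combined by an $\ell_q$ norm and running time is unrestricted. Then the best ratio with recourse $R\ge C\log^3k$ is $\Theta(1+\min\{q,\log m,\log k/\log R\})$. The upper bounds come from a construction that works for every monotone norm of the distances. It turns a static $\alpha$-approximation and a deterministic $\nu$-competitive online load balancer into a dynamic $O(\alpha+\nu)$-approximation with $O(\log^2k)$ worst-case recourse.

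# Part I. Overview and Main Results

## 1 Introduction

In socially fair $k$-median, the clients form $m$ groups, and we choose $k$ centers to minimize the largest connection cost of a group. With one group this is ordinary $k$-median. In the fully dynamic version, clients are inserted and deleted, and the centers should remain good while changing as little as possible.

For the classical objectives, stability costs only a constant factor. Constant approximations are known with constant recourse for $k$-center [LHGRJ24, FS25]. For $k$-median and $k$-means they are known with polylogarithmic recourse, first amortized [BCF25] and recently in the worst case [Fan26]. Is this true of clustering in general, or only of these objectives?

The $k$-median algorithms position each isolated center by looking at its own cluster. With several groups, the right position depends on which groups are badly served elsewhere. We show that this dependence has a price, and that online load balancing governs it.

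### 1.1 Model and Main Results

Let $(X,d)$ be a finite metric space, accessed through distance queries. Let $\mathcal C$ be a finite set of potential clients, each with a location in $X$. The input $P_t\subseteq\mathcal C$ starts empty, and each update inserts or deletes one client. We assume $k,m\ge2$ and take logarithms to base two.

Fix $z\ge1$ and a norm $f$ on $\mathbb R^{\mathcal C}$ that is *monotone*: $0\le u\le v$ implies $f(u)\le f(v)$. No symmetry is assumed. Define
$$
\Phi_P(S)=f\Big(\big(d(x,S)^z\,\mathbf 1[x\in P]\big)_{x\in\mathcal C}\Big)^{1/z},
\qquad
F_j(P)=\min_{S\subseteq X,\ 1\le|S|\le j}\Phi_P(S).
$$
Ratios compare $\Phi_{P_t}(S_t)$ with $F_k(P_t)$, so they should be squared for the usual $k$-means cost. The recourse of update $t$ is $|S_t\triangle S_{t-1}|$. A solution is *proper* if it uses only current client locations.

The *$\ell_q$ group objective*, for $1\le q\le\infty$, has
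$$f(u)=\Big\|\Big(\sum_xw_g(x)|u_x|\Big)_{g=1}^m\Big\|_q .$$
The weights $w_g(x)\ge0$ are fixed and are revealed when $x$ arrives. Groups may overlap. Socially fair $k$-median and $k$-means are the cases $q=\infty$ and $z\in\{1,2\}$.

We use two subroutines.

- A *static $\alpha$-approximation* $\mathrm{Static}(P,j)$ returns a nonempty set of at most $j$ centers with cost at most $\alpha F_j(P)$. On empty input it returns a fixed location $x_0$.
- A *$\nu$-competitive load balancer* for $f$ is a deterministic online algorithm. In each round it irrevocably picks one vector from a finite subset of $\mathbb R_{\ge0}^{\mathcal C}$. The $f$-norm of the sum of its picks is always at most $\nu$ times the best possible for the rounds so far.

All hidden constants are absolute. In particular, no ratio or recourse bound depends on the number of clients, the weights, or the aspect ratio $\Delta$.

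**Theorem 1.1 (Reduction to load balancing).** *Let $f$ be a monotone norm. Given a static $\alpha$-approximation and a $\nu$-competitive load balancer, one can maintain a proper set of at most $k$ centers with ratio $O(\alpha+\nu^{1/z})$ and worst-case recourse $O(\log^2k)$.*

*The reduction is deterministic. Per update, its number of operations, norm evaluations and subroutine calls is polynomial in $k$ and the largest input size so far. Only the ratio depends on the quality of the subroutines' answers.*

**Corollary 1.2 (Socially fair clustering).** *Socially fair $k$-median and $k$-means admit a randomized polynomial-time dynamic algorithm with $O(\log^2k)$ recourse at every update. With high probability, its ratio is $O(\log m)$ throughout any adaptive sequence of a prescribed length.*

**Theorem 1.3 (Tight trade-off).** *Let $\lambda=1+\min\{q,\log m,\log k/\log R\}$, and let $C$ be a sufficiently large constant.*

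*(a) If $R\ge C\log^3k$, a deterministic algorithm with unrestricted running time has worst-case recourse $R$ and ratio $O(\lambda^{1/z})$ for the $\ell_q$ group objective. For an arbitrary monotone norm, the same holds with ratio $O((1+\log k/\log R)^{1/z})$.*

*(b) For every $R\ge2$, there are arbitrarily long update sequences for the $\ell_q$ group objective on which amortized recourse at most $R$ forces ratio $\Omega(\lambda^{1/z})$. This holds for offline algorithms, on a finite subset of the line, with disjoint groups and unit weights.*

In particular, no approximation factor independent of $m$ is possible for socially fair clustering with recourse $k^{o(1)}$.

| Reference | Objective | Ratio | Recourse | Type |
|---|---|---|---|---|
| [FS25] | $k$-center | $O(1)$ | one swap | Worst case |
| [BCF25] | $k$-median | $O(1)$ | $O(\log^2\Delta)$ | Amortized |
| [Fan26] | $k$-median | $O(1)$ | $O(\log^3\Delta)$ | Worst case |
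| Corollary 1.2 | fair $k$-median | $O(\log m)$ | $O(\log^2k)$ | Worst case |
| Theorem 1.3(b) | fair $k$-median, $k\ge m$ | $\Omega(\log m)$ | $k^{1/\log m}$ | Amortized |

*Table 1. Fully dynamic guarantees. The algorithms of [BCF25, Fan26] also have $\widetilde O(k)$ update time, which we do not claim.*

### 1.2 Main Technical Ingredients

**Separating structure from position.** Either two good solutions nearly agree on almost all of their centers, or they can be merged into a good solution with many fewer centers. We prove this pointwise, so it holds for every monotone norm. The second outcome supplies spare centers that absorb updates. In the first, it remains only to position each center within a small ball.

**Positioning by load balancing.** We choose positions in a hierarchy whose later levels are rebuilt more often. All levels feed a single run of the load balancer. The main lemma exhibits choices for this run that charge each client only five times in total, whatever the number of levels.

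**From average to worst-case recourse.** We run the hierarchy under every shift of its schedule. The average copy changes slowly at every update. We round this distribution to one solution and use a cup game to decide which centers to refresh.

**Organization.** Section 2 outlines the five steps, and Part II proves them in the same order. Part III contains the lower bound and an extension to average group costs.

### 1.3 Relation to Earlier Work

Consistent clustering was introduced in [LV17] and developed for $k$-median in [FLNS21]. The lazy inequalities and the periodically rebuilt hierarchy come from [BCGLP24]. For $z=1$, their analysis extends to monotone norms and gives the ratio $O(1+\log k/\log R)$ with *amortized* recourse. It loses a term at every level, so it gives no bound in terms of $m$ or $\nu$. Recourse relative to an offline optimum is studied in [BLY25].

Our starting point is Fan's worst-case algorithm [Fan26]. We borrow its protected cores and its pointwise migration bound. Its geometric tail packing suggested how to avoid repeated charges. Our twins are a variant of the well-separated pairs of [FLNS21]. The robust centers and LP arguments of these papers are designed for sums of costs, and we do not use them. We also use Plesník's greedy rule [Ple87], filtering and nearest-neighbor coloring as in [CGTS02], and the cup game of [DS87].

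Socially fair clustering is due to [ABV21, GSV21]. Its $\ell_q$ version appears in [CMV22], and general norm objectives appear in [ABB+23]. Our lower bound adapts the tree of [ANR95] and the recursive alternation that [KLS23, Appendix C] uses for fully dynamic load balancing.

## 2 Algorithm Overview

**Step 1: Lazy updates and twins.** Opening a center at every updated location preserves the old cost. We measure how far two solutions are from being paired, and show that a large defect produces spare centers.

**Step 2: Online selection and pruning.** The optimum is unknown, so we cannot merge with it directly. A load balancer finds spare centers whenever a solution is badly paired with the optimum.

**Step 3: A hierarchy with small average recourse.** Each level computes a fresh static solution and moves most of its centers to the positions held at the previous level. It stops early if it finds a cheap solution with enough spare centers.

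**Step 4: Rounding the shifted copies.** At checkpoints we round the copies to a reference set. Epochs double in length when spare centers are found and halve otherwise. Consecutive references then differ in proportion to the epoch length.

**Step 5: Worst-case recourse.** We spread the change of reference over the epoch without exceeding $k$ centers.

# Part II. The Five-Step Construction

## 3 Step 1: Lazy Updates and Twins

Until the final projection, center sets are nonempty subsets of $X$ and need not be proper. For $u\ge0$, put $\|u\|=f(u^z)^{1/z}$. This function is monotone and homogeneous. Its unit ball is convex, so it is also subadditive. Pointwise linear inequalities between distances therefore pass to $\Phi$.

Let $I(a,b)$ be the set of locations updated at times in $(a,b]$.

**Lemma 3.1 (Lazy inequalities and restriction [BCGLP24]).**

*(a) We have $\Phi_{P_b}(S\cup I(a,b))\le\Phi_{P_a}(S)$ and $F_{j+b-a}(P_b)\le F_j(P_a)$. Both hold with $P_a$ and $P_b$ exchanged.*

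*(b) For $|Y|\le j$, let $\mathrm{Restrict}(Y,A,j)$ contain a nearest point of $A$ to each point of $Y$, padded within $A$ to size $\min\{j,|A|\}$. Its cost is at most $\Phi_P(A)+2\Phi_P(Y)$.*

*Proof.* In (a), updated clients pay zero and the others pay no more than before. For (b), let $y\in Y$ be nearest to $x$. The image of $y$ lies within $d(x,y)+d(y,A)\le2d(x,Y)+d(x,A)$ of $x$. ∎

Fix $\Lambda=2000$. For $a\in A$, let $\sigma_A(a)=d(a,A\setminus\{a\})$, which is infinite when $|A|=1$. The *cell* of $a$ is the open ball of radius $\sigma_A(a)/2$ about $a$. Cells are disjoint.

**Definition 3.2.** A point $a\in A$ is *close* to $B$ if $d(a,B)\le\sigma_A(a)/\Lambda$. If its cell also contains only one point of $B$, that point is its *twin*. When $p$ points of $A$ are close to $B$, the *defect* is
$$\operatorname{def}(A,B)=|A|+|B|-2p .$$

**Lemma 3.3 (Twins or spare centers).**

*(a) At most $\operatorname{def}(A,B)$ points of $A$ lack a twin, and at most $2\operatorname{def}(A,B)$ points of $B$ are not twins. Inserting or deleting a point of $B$ changes the defect by at most one.*

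*(b) One can compute a nonempty set $M=\mathrm{Merge}(A,B)$ with*
$$\Phi_P(M)\le(2\Lambda+1)\big(\Phi_P(A)+\Phi_P(B)\big),\qquad \operatorname{def}(A,B)\le3|A|+|B|-4|M| .$$

*Proof.* The $p$ cells of close points each meet $B$, so at most $|B|-p$ of them contain two or more points of $B$. There are thus at least $2p-|B|$ twins. A point of $B$ can make at most one point of $A$ close. This proves (a).

For (b), scan $A$ in increasing order of $d(a,B)$. Keep $a$ if all previously kept points are farther than $2\Lambda d(a,B)$ from it. For the point $a\in A$ nearest to $x$, we have $d(a,M)\le2\Lambda d(a,B)\le2\Lambda(d(x,A)+d(x,B))$. This gives the cost bound.

The balls of radius $\Lambda d(a,B)$ about kept points are disjoint. If a kept point is not close, its ball contains a second point of $A$. Hence $|A|\ge2|M|-p$, which gives the defect bound. ∎

## 4 Step 2: Online Selection and Pruning

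**Definition 4.1.** A *task* consists of finitely many items, a finite nonempty menu of nonnegative vectors for each item, and an integer $u$ at most the number of items. An *answer* picks $u$ distinct items and one vector for each. Its *load* is their sum.

A *$\nu$-selector* answers tasks deterministically and online. After each task, the $f$-norm of its total load is at most $\nu$ times that of any other answers to the same tasks.

**Lemma 4.2 (Selectors).**

*(a) A $\nu$-competitive load balancer gives a $\nu$-selector.*

*(b) On sequences of at most $N$ tasks, minimizing the norm of each answer separately is an $N$-selector.*

*(c) The $\ell_q$ group objective has a polynomial-time load balancer with $\nu=O(\min\{q,\log m\})$.*

*Proof.* For (a), play $u$ rounds, each offering the vectors of all items not yet picked. Any other answer can be laid out over these rounds. An item that the balancer also picked goes to the round in which it was picked. The remaining items were on offer in every round.

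Part (b) follows from the triangle inequality and monotonicity.

Part (c) is the greedy rule of [AAG+95]. Map each vector to its $m$ group sums, and pick the one that minimizes the resulting $\ell_q$ norm. Let $y$ be the final load, and let $a_1,a_2,\dots$ be any other picks. For finite $q$, greediness and convexity give
$$\|y\|_q^q\le\sum_i\big(\|y+a_i\|_q^q-\|y\|_q^q\big)\le\Big\|y+\sum_ia_i\Big\|_q^q-\|y\|_q^q .$$
Thus $(2^{1/q}-1)\|y\|_q\le\|\sum_ia_i\|_q$. For $q>\log m$, run the rule with exponent $\log m$, losing a factor of two. ∎

From now on we fix a $\nu$-selector.

**Lemma 4.3 (Pruning).** *For $u\ge1$, a procedure $\mathrm{Prune}(P,A,u)$ returns a nonempty subset of $A$ with the following property. For every set $O$ to which at least $2u$ points of $A$ are not close, the output has $|A|-u$ points and cost at most*
$$(2\Lambda+1)\Phi_P(A)+2\Lambda\nu^{1/z}\Phi_P(O).$$

*Proof.* If $|A|<2u$, return $A$. Otherwise two-color a minimum spanning tree of $A$. Every point then has a nearest neighbor of the other color.

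Give $a$ the vector equal to $\sigma_A(a)^z$ on the clients of $P$ within distance $\sigma_A(a)/(2\Lambda)$ of $a$, and zero elsewhere. For each color with at least $u$ points, let a fresh selector pick $u$ of them to delete. Return the cheaper result.

Some color has $u$ points that are not close to $O$. Their vectors have disjoint supports and are at most $(2\Lambda d(x,O))^z$ at $x$. The load $y$ selected for this color therefore satisfies $\|y^{1/z}\|\le2\Lambda\nu^{1/z}\Phi_P(O)$. If the center $a$ nearest to $x$ is deleted, then $x$ now pays at most
$$d(x,a)+\sigma_A(a)\le(2\Lambda+1)d(x,A)+y_x^{1/z}. \qquad∎$$

## 5 Step 3: A Hierarchy with Small Average Recourse

### 5.1 The Levels

Fix an integer $D$ with $64\le D\le64k$. Put $L=\lceil\log_D(6k)\rceil$ and $s_j=D^{L-j}$ for $0\le j\le L$. Given a *shift* $\varphi\in\{0,\dots,s_0-1\}$, level $j$ is rebuilt at time zero and whenever $s_j$ divides $t+\varphi$. Smaller indices are rebuilt first.

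At the current time $t$, let $t_j$ be the latest rebuilding time of level $j$. Write
$$\Phi_j=\Phi_{P_{t_j}},\qquad I_j=I(t_j,t),\qquad N_j=I(t_{j-1},t_j).$$
Then $|I_j|<s_j$ and $|N_j|\le s_{j-1}-s_j$.

Level $j$ starts from $T_j=\mathrm{Static}(P_{t_j},k+2s_j)$ and produces a set $U_j$. For $o\in T_j$, abbreviate $\sigma(o)=\sigma_{T_j}(o)$. The *well* of $o$ is the set of clients of $P_{t_j}$ within distance $\sigma(o)/10$ of $o$. If $j\ge1$ and $d(o,U_{j-1})\le\sigma(o)/20$, fix a nearest point of $U_{j-1}$ and call it the *old position* of $o$. Distinct centers have disjoint wells and distinct old positions.

Each client has a *credit* $r(x)$. To *place* $o$ at a location $v$ with $d(o,v)\le\sigma(o)/20$, we set $r(x)=4d(x,v)$ for every $x$ in the well with $d(x,v)>r(x)$. The *charge* of this placement is the vector equal to $(4d(x,v))^z$ on these clients and zero elsewhere. Credits only grow along the levels, and $r^z$ is at most the sum of the charges.

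**Algorithm 1: building level $j$.**

1. **Resume.** Copy the credits and the selector state left by level $j-1$. Level zero starts with zero credits and a fresh selector.
2. **Keep** (if $j\ge1$). Form a task whose items are the centers with an old position. The only vector of an item is the charge of placing it there. Have the selector place all but $34s_{j-1}$ items, or none if there are fewer.
3. **Relocate.** Form a task whose items are the unplaced centers, which we call *late*. A center $o$ may be placed at $o$ or at any client of its well within distance $\sigma(o)/20$. Have the selector place all but $17s_j$ items, or none if there are fewer.
4. **Assemble.** Let $U_j$ consist of the chosen positions and the centers still unplaced.
5. **Find a fallback.** Consider $T_j$, $\mathrm{Prune}(P_{t_j},T_j,3s_j)$ and $\mathrm{Prune}(P_{t_j},U_j,3s_j)$. If $j\ge1$, also consider $M_j=\mathrm{Merge}(T_j,U_{j-1}\cup N_j)$ and, when defined, $Y_{j-1}\cup N_j$. Let $Y_j$ be the cheapest of these sets that has at most $k-s_j$ points. If there is none, $Y_j$ is undefined and has infinite cost.
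6. **Test.** If $|M_j|\le k-s_j$ or $\Phi_j(Y_j)\le\Phi_j(U_j)$, the level *stops*. It sets $K_j=\mathrm{Restrict}(Y_j,U_{j-1}\cup N_j,k-s_j)$, and later levels remain unbuilt until level $j$ is rebuilt. Otherwise the level *passes*.

Level zero always passes, since $s_0>k$. Placements change each distance between centers by at most a tenth. Hence $|U_j|=|T_j|$, and if $o$ is placed at $v$, then
$$0.9\,\sigma(o)\le\sigma_{U_j}(v)\le1.1\,\sigma(o).\tag{5.1}$$
Distinguishing clients inside and outside the well of their nearest center gives
$$d(x,U_j)\le r(x)+2d(x,T_j)\qquad(x\in P_{t_j}).\tag{5.2}$$

**Lemma 5.1 (Few late centers).** *If $j\ge1$ and $|M_j|>k-s_j$, then at most $39s_{j-1}$ centers of $T_j$ are late, and $|U_j\triangle U_{j-1}|\le81s_{j-1}$.*

*Proof.* By Lemma 3.3(b),
$$\operatorname{def}(T_j,U_{j-1}\cup N_j)\le3(k+2s_j)+(k+3s_{j-1})-4(k-s_j)\le4s_{j-1}.$$
A twin that lies in $U_{j-1}$ is an old position. So at most $5s_{j-1}$ centers have no old position, and at most $8s_{j-1}$ points of $U_{j-1}$ are not old positions. The Keep task leaves out at most $34s_{j-1}$ more on each side. ∎

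### 5.2 The Cost of a Level

Fix the current time $t$ and an integer *horizon* $h\in[1,6k]$. Let $j(h)$ be the largest index with $s_j\ge h$. In this subsection we consider only built levels $j\le j(h)$.

Let $O$ attain $\tau=F_{k+h}(P_t)$, and put $O_j=O\cup I_j$. Then $|O_j|\le k+2s_j$ and $\Phi_j(O_j)\le\tau$. Consequently $\Phi_j(T_j)\le\alpha\tau$. Set
$$\gamma_0=2\alpha+40\nu^{1/z},\qquad\gamma_1=5\Lambda\gamma_0 .$$
Call level $j$ *flat* if $\Phi_j(Y_j)\le\gamma_1\tau$. Every level after a flat one is flat, because $Y_{j-1}\cup N_j$ is an eligible fallback.

**Lemma 5.2 (Five charges per client).** *If level $i$ is not flat, then $\Phi_i(U_i)\le\gamma_0\tau$ and level $i$ passes.*

*Proof.* We use induction on $i$. No earlier level is flat, so $\Phi_j(U_j)\le\gamma_0\tau$ for $j<i$. We construct alternative answers to all tasks of levels $0,\dots,i$ and bound their total load.

*Defects.* For $1\le j\le i$, the set $M_j$ costs at most $\gamma_1\tau$. It must therefore have more than $k-s_j$ points, and Lemma 5.1 applies. For the same reason, $|T_j|>k-s_j$ for all $j\le i$.

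Let $A$ be $T_j$ with $j\le i$, or $U_j$ with $j<i$. Fewer than $6s_j$ points of $A$ fail to be close to $O_j$, since otherwise Lemma 4.3 would make level $j$ flat. Thus
$$\operatorname{def}(A,O_j)\le|O_j|-|A|+12s_j\le15s_j .$$
Call a point of $A$ *clean* if it has a twin in $O_j$ and that twin is not in $I_j$. At most $16s_j$ points of $A$ are not clean.

*Relocating a clean center.* We may assume $|T_j|\ge2$, as otherwise nothing is placed at level $j$. Let $o\in T_j$ be clean, with twin $o^*\in O$. The cell of $o$ avoids $I_j$, so every client $x$ in its well belongs to $P_t$. Moreover, $o^*$ is the unique nearest point of $O$ to $x$.

Among $o$ and the clients of its well, let $v$ be nearest to $o^*$. Then $d(o,v)\le2\sigma(o)/\Lambda$, so the Relocate task allows $v$. Every $x$ in the well satisfies $d(x,v)\le2d(x,O)$. This placement charges $x$ at most $(8d(x,O))^z$.

*Keeping a steady center.* For $j\ge1$, call a clean center $o\in T_j$ *steady* if it has an old position $v$, this position is a clean point of $U_{j-1}$, and some $o^-\in T_{j-1}$ was placed at $v$. Among centers with an old position, at most $16s_j+16s_{j-1}+17s_{j-1}$ are not steady.

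Let $o$ be steady. The twin of $v$ belongs to $O$ and is no farther from $v$ than $o^*$ is. It therefore lies in the cell of $o$ and equals $o^*$. By (5.1), $d(v,o^*)\le\sigma(o^-)/40$.

Suppose that placing $o$ at $v$ charges $x$. We claim that $d(x,o^-)>\sigma(o^-)/10$. Otherwise $x$ lies in the cell of $v$, which avoids $I_{j-1}$. Then $x$ belonged to the well of $o^-$, so $r(x)\ge d(x,v)$ already, a contradiction.

It follows that $d(x,v)>\sigma(o^-)/20\ge2d(v,o^*)$. Hence
$$\tfrac23\,d(x,O)\le d(x,v)\le2d(x,O).\tag{5.3}$$
The charge is again at most $(8d(x,O))^z$.

*The alternative answers.* Call a clean center of $T_j$ *blocked* if its twin is also the twin of a clean late center at some level in $[j+2,i]$. By Lemma 5.1, the number of blocked centers is at most
$$\sum_{j'\ge j+2}39s_{j'-1}\le\frac{39s_j}{D-1}\le s_j .$$

In a Keep task, all but at most $34s_{j-1}$ items are steady and unblocked. There is therefore an answer that uses only such items. In a Relocate task, all but at most $17s_j$ items are clean and unblocked. There is an answer that uses only such items, with the placements described above.

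*Counting charges.* These answers charge only clients $x\in P_t$, and each charge is at most $(8d(x,O))^z$. At each level, $x$ lies in at most one well.

Suppose $x$ is charged through a center that is not late. The algorithm then made the same placement in its Keep task, and (5.3) gives $r(x)\ge\frac83d(x,O)$ afterward. By (5.3) again, keeping a steady center at a later level cannot charge $x$. So this case occurs at most once.

Suppose instead that $x$ is charged through a late center. That center is clean and unblocked, and its twin is the nearest point of $O$ to $x$. This cannot occur at two levels $j$ and $j'\ge j+2$, since the first center would be blocked. It thus occurs at no more than two levels, with two tasks at each.

The total alternative load is therefore at most $5(8d(x,O))^z$ at $x\in P_t$, and zero elsewhere. Levels $0,\dots,i$ form one run of the selector. Hence the credits after level $i$ satisfy
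$$\|r\|\le8(5\nu)^{1/z}\tau\le40\nu^{1/z}\tau .$$
Now (5.2) gives $\Phi_i(U_i)\le\gamma_0\tau<\Phi_i(Y_i)$. Neither stopping condition holds. ∎

### 5.3 The Shifted Copies

If some level $j\le j(h)$ has stopped, define $S_{t,h}=K_j\cup I_j$. Otherwise define $S_{t,h}=U_{j(h)}\cup I_{j(h)}$. We run all $s_0$ shifts in parallel. From now on, probabilities and expectations are averages over the shifts, which the algorithm can compute exactly.

**Theorem 5.3 (A slowly changing distribution).** *There are $\gamma=O(\alpha+\nu^{1/z})$ and a positive integer $W=O(D\log k)$ such that, for all times and all horizons in $[1,6k]$:*

*(a) Under every shift, $|S_{t,h}|\le k+Wh$ and $\Phi_{P_t}(S_{t,h})\le\gamma F_{k+h}(P_t)$.*

*(b) $\mathbb E|S_{t,h}\triangle S_{t',h'}|\le W(|t-t'|+h+h')$.*

*Proof.* A passing level $j\le j(h)$ has $\Phi_j(U_j)\le\gamma_1\tau$. This follows from Lemma 5.2 if the level is not flat, and from the stopping test if it is. A stopping level is flat, so $\Phi_j(K_j)\le3\gamma_1\tau$. Lemma 3.1 now gives the cost bound. The size is at most $k+3s_{j(h)}\le k+3Dh$.

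If level $j$ stops, $K_j\cup I_j$ differs from $U_{j-1}$ in $O(s_{j-1})$ points. Together with Lemma 5.1 and a geometric sum, this shows that
$$|S_{t,1}\triangle U_j|=O(s_j)\quad\text{for every passing level }j.\tag{5.4}$$
In particular, $|S_{t,h}\triangle S_{t,1}|=O(Dh)$.

Let $j$ be the first level scheduled for rebuilding at time $t\ge1$. If an earlier level has stopped, $S_{t,1}$ changes by at most one point. Otherwise it changes by $O(Ds_j)$ points. For $j\ge1$ this follows by applying (5.4) to the unchanged level $j-1$, and for $j=0$ it follows from the size bound.

Level $j$ is scheduled under a $1/s_j$ fraction of the shifts. Thus $\mathbb E|S_{t,1}\triangle S_{t-1,1}|=O(DL)$, and the triangle inequality gives (b). ∎

## 6 Step 4: Rounding the Shifted Copies

### 6.1 Checkpoints and Frames

Checkpoints divide time into epochs. At a checkpoint with input $P$, let $\ell^-$ be the length of the epoch that just ended, and let $I$ be the set of locations it updated. A minus superscript refers to the previous checkpoint. The *samples* are the sets $S=S_{t,h}$ with $h=6\ell^-$.

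Let $A$ be the sample of shift zero. We choose the next epoch length $\ell$ and a set $Y$ as follows.

- If $\mathrm{Merge}(A,S)$ has at most $k-4\ell^-$ points for some sample $S$, let $Y$ be that set and put $\ell=2\ell^-$.
- Otherwise the checkpoint is *rigid*, and $\ell=\max\{1,\ell^-/2\}$. Put $Y=Y^-\cup I$ if $\ell\ge2$, and $Y=\mathrm{Static}(P,k)$ if $\ell=1$.

Time zero counts as a rigid checkpoint with $\ell^-=\ell=1$, at which all center sets equal $\{x_0\}$. Epoch lengths never exceed $k$, so all horizons are admissible.

**Lemma 6.1 (Spare centers).** *If $\ell\ge2$, then $|Y|\le k-2\ell$ and $\Phi_P(Y)\le5\Lambda\gamma F_{k+3\ell}(P)$.*

*Proof.* After doubling, apply Lemma 3.3(b) and Theorem 5.3(a). After halving, induction gives $|Y|\le k-4\ell+2\ell$. The cost bound follows from Lemma 3.1 and $F_{k+6\ell}(P^-)\le F_{k+4\ell}(P)$. ∎

**Lemma 6.2 (A common frame).** *For any two consecutive checkpoints, there are a set $A$ and a number $e=O(W\ell^-)$ such that $|A|\le k+e$ and $\mathbb E\operatorname{def}(A,S)\le e$ at both checkpoints.*

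*Proof.* Take the sample $A$ of the last rigid checkpoint strictly before the current one. At that checkpoint the epoch length dropped by at most half, and it has doubled at each checkpoint in between. The elapsed time is thus at most $2\ell^-$, and every horizon involved is at most $12\ell^-$.

At the rigid checkpoint, $\operatorname{def}(A,S)=O(W\ell^-)$ for every sample by Lemma 3.3(b). At time zero the defect is zero. By Lemma 3.3(a) and Theorem 5.3(b), its expectation has since grown by $O(W\ell^-)$. ∎

### 6.2 The Reference Set

Let $\mu(x)$ be the least radius with $\Pr[d(x,S)\le\mu(x)]\ge2/3$. Scan the union of the samples in increasing order of $\mu$. Add $v$ to a set $T$ if $d(v,T)>8\mu(v)$.

Every $x\in X$ is within $\mu(x)$ of a scanned point $v$, and then $\mu(v)\le2\mu(x)$. Therefore
$$d(x,T)\le17\mu(x)\quad(x\in X),\qquad \sigma_T(o)>8\mu(o)\quad(o\in T).\tag{6.1}$$

The reference $U$ is obtained from $T$ by reusing points of $U^-$. Call $o\in T$ and $v\in U^-$ *paired* if both $\sigma_T(o)$ and $\sigma_{U^-}(v)$ exceed $10d(o,v)$. Paired points form a matching.

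To decide which points to reuse, we keep $n=11Wk$ cups, initially empty. Each reference point owns one cup. There are enough cups: the balls of radius $\mu(o)$ about $o\in T$ are disjoint, so $|T|\le\frac32\max|S|\le n$. Put $\varepsilon=1/(6(1+\ln n))$.

**Algorithm 2: updating the reference.**

1. Assign each point of $S\setminus S^-$ to a nearest point of $U^-$. Let $Q(v)$ be the expected number assigned to $v$, and let $Q=\sum_vQ(v)$.
2. Pour $Q(v)$ units into the cup of each $v$. Do this in $\lceil Q/\varepsilon\rceil$ portions, each of total amount at most $\varepsilon$. After each portion, empty a fullest cup and mark its owner.
3. Form $U$ from $T$ by replacing each point paired with an unmarked $v$ by $v$. These points keep their cups. Empty all other cups and give one to each remaining point of $U$.

Write $c(v)$ for the content of the cup of $v$.

**Lemma 6.3 (Cost of the reference).** *Every cup holds at most $1/6$. If $x\in X\setminus U$ and $v\in U$ is nearest to $x$, then*
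$$\Pr[d(x,S)\le d(x,U)/40]\le2/3+c(v).\tag{6.2}$$
*Consequently, $\Phi_P(U)\le240\gamma F_{k+3\ell}(P)$.*

*Proof.* We show that the $j$ fullest cups have average content at most $a_j=\varepsilon(1+\sum_{i=j+1}^n1/i)$. For $j<n$, one portion raises the average of the $j+1$ fullest to at most $a_{j+1}+\varepsilon/(j+1)=a_j$. After the fullest is emptied, the $j$ fullest have at most this average. For $j=n$, the total afterward is at most $\varepsilon(n+1)(1-1/n)\le\varepsilon n$. Further emptying does no harm, and $a_1\le1/6$.

We prove (6.2) by induction over checkpoints. It holds at time zero. Let $o\in T$ be nearest to $x$, let $v'$ be its image in $U$, and put $\eta=d(o,v')$.

If $d(x,o)\ge\eta$, then $0<d(x,U)\le34\mu(x)$ by (6.1). The probability in (6.2) is then below $2/3$.

Otherwise $v'$ is a reused point and $d(x,v')<2\eta$. All other points of $U$ and $U^-$ are farther than $8\eta$ from $x$. Hence $v=v'$ and $d(x,U)=d(x,U^-)$. The ball of radius $d(x,v)/40$ about $x$ lies within $3\eta$ of $v$, so every new sample point in it is assigned to $v$. The probability in (6.2) has therefore grown by at most $Q(v)$. Since $v$ is unmarked, $c(v)$ has grown by exactly $Q(v)$.

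Finally, (6.2) gives $d(x,U)\le240\,\mathbb E\,d(x,S)$. Apply subadditivity, Theorem 5.3(a), and $h\ge3\ell$. ∎

**Lemma 6.4 (Change of the reference).** *Both $|U|$ and $|U^-|$ are at most $k+O(W\ell^-)$, and $|U\triangle U^-|=O(W\ell^-\log k)$.*

*Proof.* Take $A$ and $e$ from Lemma 6.2.

*Size.* We claim that $|U|=|T|\le|A|+6e$. Assume $|T|\ge2$. At least $|T|-|A|$ points $o\in T$ have a cell that avoids $A$. Fix one, put $\sigma=\sigma_T(o)$, and let $o'$ be a nearest other point of $T$.

By (6.1), with probability at least $1/3$ the sample has points $s$ and $s'$ at distance less than $\sigma/8$ from $o$ and $o'$, respectively. Then $d(s,A)>3\sigma/8$ and $\sigma_S(s)<5\sigma/4$. A twin $s$ of a point of $A$ would satisfy $\sigma_S(s)\ge(\Lambda/2-1)d(s,A)$, so $s$ is not a twin.

Distinct choices of $o$ give distinct points $s$. By Lemma 3.3(a), $(|T|-|A|)/3\le2e$. The same argument at the previous checkpoint bounds $|U^-|$.

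*Pairs.* All but at most $12e$ points $a\in A$ are close to the sample with probability above $5/6$ at both checkpoints. By (6.1) and (6.2), such an $a$ is within $40\sigma_A(a)/\Lambda=\sigma_A(a)/50$ of both $T$ and $U^-$.

The size bounds imply that at most $18e$ of their cells contain a second point of $T$, and at most $18e$ contain a second point of $U^-$. In every remaining cell, the two points are within $0.04\sigma_A(a)$ of each other. Each is at least $0.48\sigma_A(a)$ from the rest of its own set, so they are paired.

Thus $T$ and $U^-$ each have at most $54e$ unpaired points. By Theorem 5.3(b), $Q=O(W\ell^-)$, so $O(W\ell^-\log k)$ points are marked. ∎

## 7 Step 5: Worst-Case Recourse

At each checkpoint, define the *core* $K=\mathrm{Restrict}(Y,U,k-\ell+1)$. By Lemmas 6.1 and 6.3,
$$\Phi_P(K)=O(\gamma)F_{k+3\ell}(P)\ \text{ if }\ell\ge2,\qquad \Phi_P(K)=O(\gamma+\alpha)F_k(P)\ \text{ if }\ell=1.\tag{7.1}$$

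We serve the clients from a *base* together with all locations updated after the checkpoint. The base starts as $B_0=K^-\cup I$, which has at most $k+1$ points. Put $B_1=\mathrm{Restrict}(Y,B_0,k-\ell+1)$, and perform the following moves in order.

1. Delete the points of $B_0\setminus B_1$.
2. Replace each point of $B_1\setminus K$ by a nearest point of $K$, which may already be open.
3. Insert the missing points of $K$.

If $\ell\le2$, make all moves at the checkpoint. Otherwise spread them over the checkpoint update and the next $\ell-1$ updates, rounding the quota up.

**Lemma 7.1 (Migration).** *After every update, the serving set has at most $k$ points and cost $O(\gamma+\alpha)F_k(P_t)$. It changes in $O(W\log k)$ points per update.*

*Proof. Size.* Consider the update $i$ steps after the checkpoint, where $0\le i<\ell$. Either $i+1$ deletions have been made, or the deletions are finished. In the latter case the base has at most $k-\ell+1$ points, because replacements do not increase its size and the final insertions stay within $K$. In both cases it has at most $k-i$ points. At most $i$ updated locations are added.

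*Recourse.* Along the sequence $B_1,B_0,K^-,U^-,U,K$, consecutive sets differ in $O(W\ell^-\log k)$ points, by Lemma 6.4. This bounds the number of moves, and $\ell\ge\ell^-/2$.

*Cost.* For $\ell\le2$, apply (7.1) and Lemma 3.1. Otherwise $\ell^-\ge2$, and fewer than $3\ell^-$ updates have occurred since the previous checkpoint. By (7.1) and Lemmas 3.1 and 6.1, each of $B_0$, $Y$ and $K$ costs $O(\gamma)F_k(P_t)$ on $P$. So does $B_1$.

For every $x$, the base contains either the point of $B_1$ nearest to $x$ or that point's replacement. Its distance from $x$ is therefore at most $2d(x,B_1)+d(x,K)$, as in [Fan26, Lemma 6.1]. Lemma 3.1 transfers the resulting bound from $P$ to $P_t$. ∎

To make the output proper, we use the following result.

**Lemma 7.2 (Dynamic projection [BCGLP24, Section 9]; see [Fan26, Lemma 3.8]).** *Let finite sets $A$ and $B$ change by single insertions and deletions. In polynomial time, one can maintain $\pi\subseteq B$ with $|\pi|\le|A|$ and $d(x,\pi)\le2d(x,A)$ for all $x\in B$. Each event changes $\pi$ in at most two points.*

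**Proof of Theorem 1.1.** Take $D=64$ and the selector of Lemma 4.2(a). Then $W=O(\log k)$, and there are $O(k)$ shifts. Apply Lemma 7.1 and project the serving set onto the current client locations. Every task has polynomial size. The size and recourse arguments used only cardinalities and distances, so they hold whatever the quality of the subroutines. ∎

**Proof of Corollary 1.2.** Makarychev and Vakilian [MV21] give a polynomial-time $e^{O(z)}\log m/\log\log m$-approximation for the static objective $\max_g\sum_xw_g(x)d(x,S)^z$. Restricting centers to client locations loses a factor of two in $\Phi$. Thus $\alpha=O((\log m)^{1/z})$.

Repeat each call with fresh randomness and keep its cheapest output. All calls over the prescribed sequence then succeed with high probability. Lemma 4.2(c) gives $\nu=O(\log m)$, and Theorem 1.1 applies. ∎

**Proof of Theorem 1.3(a).** Use an exact static algorithm. Theorem 1.1 and Lemma 4.2(c) give ratio $O(\min\{q,\log m\}^{1/z})$.

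For an arbitrary monotone norm, take $D=\min\{\lfloor R^{1/3}\rfloor,64k\}$. A run of the selector has at most $2L+2$ tasks. Lemma 4.2(b) therefore gives $\nu=O(1+\log k/\log R)$. The recourse is $O(D\log^2k)$, which is at most $R$ when $C$ is large. ∎

# Part III. Lower Bound and Extensions

## 8 The Matching Lower Bound

**Proof of Theorem 1.3(b).** Let $B$ be the least even integer above $8R$. In this section, put
$$L=\lfloor\min\{q,\log m,\log k/\log B\}\rfloor .$$
Then $\lambda=O(L+1)$, so we may assume $L\ge1$. We show that ratio at most $(L/8)^{1/z}$ forces amortized recourse above $R$.

*The metric.* For each depth $i\in\{1,\dots,L\}$ and each $y\in\{0,1\}^{L-i}$, create a *block* $(i,y)$ of $b_i=(B/2)^{L-i}$ pairs of sites. The two sites of a pair are labeled $0$ and $1$ and lie at distance $b_i^{-1/z}$.

Depth $i$ has $B^{L-i}$ pairs, so there are fewer than $B^L\le k$ pairs in all. Add single sites until pairs and single sites together number $k$. Put them on a line with gaps larger than $L$.

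*The updates.* Name $2^L$ of the groups by the strings in $\{0,1\}^L$. Each single site holds a permanent client of an arbitrary one of these groups.

A *state* is a string $c$ of $L$ digits in base $B$. Let $\pi$ be the string of their parities. In state $c$, site $\beta$ of each pair in block $(i,y)$ holds one client of group $\pi_1\cdots\pi_{i-1}\beta y$.

Run through the states in counting order, with the last digit changing fastest, and repeat this cycle. Clients at depth $i$ are replaced only when one of the first $i-1$ digits changes. One cycle therefore takes at most
$$\sum_iB^{i-1}\cdot4B^{L-i}=4LB^{L-1}$$
updates.

*Good solutions.* In state $c$, open every single site and site $\pi_i$ of every pair at depth $i$. Group $\pi$ pays nothing. Every other group pays at most one, at the first depth where its name differs from $\pi$. Hence $F_k^z\le2^{L/q}\le2$.

Under the assumed ratio, every group pays at most $L/4$. The solution must then have exactly one center in each pair. Let $e_i(c)$ be the fraction of pairs in block $(i,\pi_{i+1}\cdots\pi_L)$ whose center is not at site $\pi_i$. The cost of group $\pi$ gives
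$$\sum_ie_i(c)\le L/4.\tag{8.1}$$

*Counting moves.* A *window* of depth $i$ fixes the first $i-1$ digits and restricts digit $i$ to $\{2a,2a+1\}$ for some $a$. A cycle consists of $B^i/2$ consecutive such windows.

Take states $c,c'$ of one window that differ only in digit $i$. The numbers $e_i(c)$ and $e_i(c')$ concern the same block and opposite sites. Between these states, at least a $1-e_i(c)-e_i(c')$ fraction of that block's centers move.

Average over the pairs of states that concern each block. Then sum over blocks and windows. If $\bar e_i$ is the mean of $e_i$ over the cycle, depth $i$ sees at least $\frac12B^L(1-2\bar e_i)$ moves.

By (8.1), a cycle has at least $LB^L/4$ moves, and each counts as two changes. As the cycles repeat, the initial insertions become negligible. The amortized recourse is at least $B/8>R$ in the limit. ∎

**Remark 8.1 (Insertions only).** These updates can be ordered as pushes and pops of a stack, with deeper clients on top. A pop can be handled by undoing the matching push. The bound therefore also holds for deterministic online algorithms that handle only insertions, if their recourse is at most $R$ in the worst case.

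## 9 Average Group Costs

Fair objectives often divide the cost of a group by its current size, so that one update changes many weights.

**Corollary 9.1.** *For disjoint groups of unweighted clients, Corollary 1.2 and the group-objective bounds of Theorem 1.3 also hold when each nonempty group pays its average connection cost.*

*Proof.* Give an inserted client weight $1/N$, where $N$ is the current size of its group. After each update to a group, delete and reinsert its four least recently weighted clients, or all of them if there are fewer.

A client weighted at size $N$ keeps that weight through fewer than $N/4$ further updates to its group. All weights are thus correct within a constant factor, and each update becomes at most nine updates. This transfers the upper bounds.

For the lower bound, put $2k$ permanent clients of every group at one of the single sites. All group sizes then lie in $[2k,4k]$. Up to scaling, the objective changes by at most a factor of two. ∎

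## Concluding Remarks

For the group objectives, the loss caused by limited recourse is now known up to a constant factor whenever $R\ge C\log^3k$. For socially fair clustering with $\log m=O(\log k/\log\log k)$, the best ratio with polylogarithmic recourse is reached in polynomial time.

Three questions remain open here. We do not know whether ratio $O(\log m)$ is possible with constant recourse. Our update time is a large polynomial, far from the $\widetilde O(k)$ of [Fan26]. Finally, the load-balancing ratio is an upper bound for every monotone norm, but we have matched it only for the $\ell_q$ group objectives.
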